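\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\al}{\boldsymbol{\alpha}}
\newcommand{\ze}{\boldsymbol{\zeta}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\DeclareMathOperator{\codim}{codim}
\allowdisplaybreaks

\title{Cyclic Codes Determine the Storage Threshold of Maurer's Cipher for Every Message Length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maurer's bounded storage cipher shifts each of $k$ public random rows of $n$ bits cyclically by a secret amount, adds the rows, and uses the first $m$ bits of the sum as a one-time pad. We determine, for every $m\le n$, the asymptotic fraction of the rows that a classical adversary must store to break it. Let $N$ be the least degree of a binary divisor of $x^n-1$ that exceeds $n-m$. Storing $kN$ syndrome bits breaks the cipher. We prove that for each fixed $\varepsilon>0$ and all large $n$, an adversary who stores an \emph{arbitrary} function of the rows with at most $k(N-\varepsilon n)$ bits, and later receives the key, learns at most $m2^{1-ck}$ bits about the pad. The constant $c>0$ is very small but depends only on $\varepsilon$. Security thus depends on the arithmetic of $n$. If $n$ is a power of two, the threshold lies where the storage fraction and $m/n$ add up to one. If $n$ is a large prime with primitive root $2$, then $n-1$ bits can be encrypted against any fixed storage fraction below one. The result extends from cyclic shifts to every linear group whose elements have small fixed spaces on average. The proof derives, from the polynomial Freiman--Ruzsa theorem, an entropy contraction inequality for sums of dependent vectors.

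\emph{Index Terms--} Information-theoretic secrecy, bounded storage model, cyclic codes, randomness extractors, polynomial Freiman--Ruzsa theorem.
\end{abstract}

\section{Introduction}
The one-time pad \cite{Vernam} hides a message perfectly, but it consumes a key as long as the message. Shannon showed that this cost cannot be avoided against an adversary with unlimited resources \cite{Shannon}.

Maurer \cite{Maurer} proposed to limit only the adversary's memory. A long random string is broadcast, and Alice and Bob use a short key to derive a pad from it. The adversary can keep only part of the string, and the pad must stay secret even if he later obtains the key. In Maurer's cipher, the string has $k$ rows of $n$ bits, the key is one cyclic shift for each row, and the pad consists of $m\le n$ consecutive bits of the XOR of the shifted rows.

Maurer proved security against adversaries who keep original bits of the string. For adversaries who keep an arbitrary function of it, other ciphers were analyzed in \cite{CM,AR,ADR}. Dziembowski and Maurer \cite{DM} treated a variant of the original cipher in which the rows are lengthened so that the shifts do not wrap around. They proved it secure when a small constant fraction of the string is stored. Lu \cite{Lu} and Vadhan \cite{Vadhan} used randomness extractors to build different ciphers, which have shorter keys and tolerate every storage fraction below one. Moltafet, Sadjadpour and Rezki \cite{MSR} returned to the cyclic cipher and stated that it is secure at storage fraction $0.45$ for every $m<n$. That statement fails for long messages (Remark~\ref{rem-msr}). This leaves a basic question: given $n$ and $m$, how much storage does it take to break Maurer's cipher?

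In this paper, we answer the question up to an arbitrarily small constant fraction of the string. The adversary can pick a cyclic code of dimension less than $m$ and store the syndrome of each row, which tells him a parity of the pad under every key. We prove that no recording function, linear or not, breaks the cipher with substantially less storage, provided that $n$ is large and $k$ is at least a large constant times $\log n$. There is no slack in the message length. For instance, when $n$ is a large power of $101$, one additional message bit lowers the threshold from $100/101$ of the string to $1/101$ of it.

The idea of the proof is as follows. We measure the adversary's knowledge by the entropy deficiency of the pad. First, we show that a block of constantly many rows has a sum whose deficiency is a small fraction of $n$, once the syndromes known to the adversary are accounted for. This is far from enough, since secrecy needs a deficiency much smaller than one bit. Next, we show that adding such a block to a partial pad reduces the deficiency by a constant factor, however small it already is, and even though the rows are dependent. For this, we magnify a small deficiency to size comparable to $n$ by drawing many independently shifted samples, and then apply the first step. An induction over the blocks finishes the proof.

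Both steps use the polynomial Freiman--Ruzsa (PFR) theorem of Gowers, Green, Manners and Tao \cite{GGMT}. The closest earlier uses of it are the following. Li and Zhong \cite{LZ} combined it with dimension expanders to build linear somewhere condensers. Abbe, Sandon, Shashkov and Viazovska \cite{ASSV} combined it with symmetry, passing from nearly invariant to invariant subspaces, in their study of Reed--Muller codes. Our first step is in the spirit of these two works. Cohen and Zakharov \cite{CZ} bootstrapped PFR to sets of moderate doubling, and our Lemma~\ref{lem-overlap} is a statement of a similar kind for deficiency in place of entropy. Doron and Goodman \cite{DG} proved a mixing theorem for sums of independent copies of a spread source, in which the entropy gap shrinks by a constant factor each time the number of summands doubles. Here, the summands are dependent, and we need that gain each time a constant number of them is added. We also borrow the transform of polar coding \cite{Arikan}, random sampling in the manner of \cite{CS}, decorrelation by conditioning \cite{RT}, and the density-restoring partition of \cite{GPW}.

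\subsection{Organization}
Section~\ref{sec-main} describes the protocol and states the results. Section~\ref{sec-proof} proves them, and Section~\ref{sec-concl} concludes. The lemmas are proved in the Appendix.

\subsection{Notation}
Vector spaces are over $\F_2$, so $+$ is XOR. Random variables take finitely many values, and logarithms have base $2$. For a subspace $U$ of an ambient space $W$, the quotient map is $\pi_U:W\to W/U$; it is applied to a tuple entry by entry. The \emph{deficiency} of a $W$-valued variable $A$ given $E$ is
\begin{equation*}
D(A\mid E)=\dim W-H(A\mid E).
\end{equation*}
If $U$ is a function of $E$, then $D(\pi_UA\mid E)$ means $\Ex\codim U-H(\pi_UA\mid E)$.

\section{The Protocol and Main Results}\label{sec-main}
Let $\al=(\al^{(1)},\ldots,\al^{(k)})$ be uniform on $(\F_2^n)^k$. The bits of each row are indexed by $\mathbb Z_n$.

\subsection{The Protocol}
Alice and Bob share a uniform key $\bZ=(Z_1,\ldots,Z_k)\in\mathbb Z_n^k$, independent of $\al$. For a message $\bM\in\F_2^m$ with $1\le m\le n$, both compute the pad $\bX=(X_1,\ldots,X_m)$, where
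\begin{equation}\label{eq-pad}
X_i=\sum_{j=1}^k\al^{(j)}[Z_j+i-1].
\end{equation}
Alice sends $\bM+\bX$, and Bob decrypts by adding $\bX$.

\subsubsection{Attack Model}
We use the general bounded storage model, as in \cite{MSR}.
\begin{itemize}
\item \textbf{Phase I}: The adversary sees $\al$ and stores $\ze=A_1(\al)\in\{0,1\}^\beta$, where the recording function $A_1$ is arbitrary. The storage fraction is $\gamma=\beta/(kn)$.
\item \textbf{Phase II}: The adversary receives $\bZ$ and the ciphertext, and runs an arbitrary algorithm $A_2$ on these and on $\ze$.
\end{itemize}
His \emph{advantage} on two messages $\bM^0,\bM^1$ is
\begin{equation*}
\big|\Pr\big(A_2(\ze,\bZ,\bM^1+\bX)=1\big)-\Pr\big(A_2(\ze,\bZ,\bM^0+\bX)=1\big)\big|.
\end{equation*}
Since $\bX$ is uniform, his information about the pad is $I(\bX;\ze,\bZ)=D(\bX\mid\ze,\bZ)$. Randomized recording functions are covered by fixing their coins.

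\subsection{Main Results}
Define
\begin{equation*}
N(n,m)=\min\{\deg f:\ f\in\F_2[x],\ f\mid x^n-1,\ \deg f>n-m\}.
\end{equation*}

\begin{theorem}\label{thm-maurer}
For every $\varepsilon\in(0,1)$ there are $c>0$ and $n_0$, depending only on $\varepsilon$, such that the following holds for all $k\ge1$ and $1\le m\le n$.
\begin{enumerate}
\item[(i)] If $\beta\ge kN(n,m)$, some adversary has advantage $1$ on some pair of messages.
\item[(ii)] If $n\ge n_0$ and $\beta\le k(N(n,m)-\varepsilon n)$, then every recording function satisfies
\begin{equation}\label{eq-main}
I(\bX;\ze,\bZ)\le m\,2^{1-ck},
\end{equation}
and every adversary has advantage at most $2\sqrt m\,2^{-ck/2}$ on every pair of messages.
\end{enumerate}
\end{theorem}
\begin{proof}
See Section~\ref{sec-final}.
\end{proof}

\begin{corollary}\label{cor-ex}
The threshold $N(n,m)$ behaves as follows.
\begin{enumerate}
\item[(a)] If $n$ is a power of two, then $N(n,m)=n-m+1$.
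\item[(b)] If $n$ is an odd prime with primitive root $2$, then $N(n,m)\ge n-1$ for all $m\le n-1$. So for each fixed $\gamma<1$ and every sufficiently large such $n$, \eqref{eq-main} holds for all $m\le n-1$, with $c$ depending only on $\gamma$.
\item[(c)] Let $n$ be a power of an odd prime $p$ such that $2$ is a primitive root modulo $p^2$ (for example, $p=3$ or $p=101$). Let $m_0=n-n/p$. Then $N(n,m_0)=n-n/p$, while $N(n,m_0+1)=n/p$.
\end{enumerate}
\end{corollary}
\begin{proof}
In (a), $x^n-1=(x-1)^n$ has divisors of every degree. In (b) and (c), $2$ generates the units modulo $n$, so the $n$th cyclotomic polynomial is irreducible over $\F_2$. Its degree is $n-n/p$, with $p=n$ in (b), and its cofactor in $x^n-1$ is $x^{n/p}-1$. Thus the degrees $n/p$ and $n-n/p$ occur, and no degree between them does.
\end{proof}

The existence of infinitely many primes as in (b) is a case of Artin's conjecture, which Hooley proved under the generalized Riemann hypothesis \cite{Hooley}. The families in (a) and (c) are infinite unconditionally.

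\begin{remark}\label{rem-msr}
Theorem~1 of \cite{MSR} bounds the advantage by $m(2^{-k/6+1}+2^{-0.002kn+2})$ for $\gamma=0.45$ and $m<n$. For $n=2^{45}$, $k=300$ and $m=3n/4$, this is below $1/16$. However, $N(n,m)=n/4+1$, so advantage $1$ is attainable. The counting argument in \cite{MSR} regards the decoder's outputs as fixed once the stored value is fixed, although the other pad bits, which the decoder receives, vary with $\al$. The attack does not apply to the short messages in the numerical example of \cite{MSR}.
\end{remark}

\begin{remark}
Up to the value of $c$, \eqref{eq-main} is best possible at any constant storage fraction. An adversary who keeps $\gamma n$ original bits of each row knows each pad bit with probability $\gamma^k$, so he learns at least $m\gamma^k$ bits. Our values of $1/c$ and $n_0$ are astronomically large. The theorem locates the threshold asymptotically and gives no guarantee for practical parameters.
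\end{remark}

We obtain Theorem~\ref{thm-maurer} from a statement about groups. Let $G$ be a group of invertible linear maps of $\F_2^n$, and let $P:\F_2^n\to\F_2^m$ be linear and onto, with $m\ge1$. The \emph{$(G,P)$ cipher} has a uniform key $\bZ\in G^k$ and the pad
\begin{equation*}
\bX=P(\bZ\cdot\al),\qquad\text{where }\ \bZ\cdot\al=\sum_jZ_j\al^{(j)}.
\end{equation*}
A subspace $W$ is \emph{invariant} if $gW=W$ for all $g\in G$. Define
\begin{equation*}
N(G,P)=\min\{n-\dim W:\ W\text{ invariant},\ P(W)\ne\F_2^m\}.
\end{equation*}
We call $G$ \emph{$\delta$-free} if $\Ex_g\dim\ker(g-1)\le\delta n$ for uniform $g\in G$.

\begin{theorem}\label{thm-group}
For every $\varepsilon\in(0,1)$ there are $c,\delta>0$, depending only on $\varepsilon$, such that every $(G,P)$ cipher has the following properties, where $N=N(G,P)$.
\begin{enumerate}
\item[(i)] If $\beta\ge kN$, some adversary has advantage $1$ on some pair of messages.
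\item[(ii)] If $G$ is $\delta$-free and the integer $\beta\ge0$ is at most $k(N-\varepsilon n)$, both bounds of Theorem~\ref{thm-maurer}(ii) hold. Moreover, $D(\bX\mid\bZ)\le m2^{1-ck}$ if $\al$ is replaced by any variable of min-entropy at least $kn-\beta$ that is independent of $\bZ$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Section~\ref{sec-ind}.
\end{proof}

One consequence is that the inner product over $\F_{2^n}$ remains an extractor at constant entropy rate when its seed is confined to a multiplicative subgroup, even a very small one.

\begin{corollary}
For every $\varepsilon\in(0,1)$ there are $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, and let $\Gamma$ be a subgroup of $\F_{2^n}^*$ that lies in no proper subfield. If $\al\in\F_{2^n}^k$ has min-entropy at least $\varepsilon kn$, and $\bZ\in\Gamma^k$ is uniform and independent of $\al$, then $D(\bZ\cdot\al\mid\bZ)\le n2^{1-ck}$.
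\end{corollary}
\begin{proof}
The span of $\Gamma$ is a subfield, so it is all of $\F_{2^n}$. Hence $|\Gamma|\ge n$, and the only invariant subspaces are $0$ and $\F_{2^n}$. Thus $N=n$ for $P$ the identity. Only $1\in\Gamma$ fixes a nonzero vector, so $\Gamma$ is $(1/n)$-free. Apply Theorem~\ref{thm-group} with $\varepsilon/2$ and $\beta=kn-\lfloor\varepsilon kn\rfloor$.
\end{proof}

\section{Proof of Security}\label{sec-proof}
Fix $G$ and $P$, and write $N=N(G,P)$. We first prove that one block of rows reduces the deficiency of a partial pad by a constant factor (Proposition~\ref{prop}). We then deduce Theorem~\ref{thm-group} by induction on the number of blocks. The block must satisfy the following condition, which says that its syndromes are hard to guess.

\begin{definition}
Let $W$ be invariant. A random variable $\al\in W^b$ is \emph{$\theta$-regular} if, for every invariant $W'\subseteq W$, each value of $\pi_{W'}\al$ has probability at most $2^{-\theta b(\dim W-\dim W')}$.
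\end{definition}

\begin{proposition}[Contraction]\label{prop}
For every $\varepsilon\in(0,1)$ there are $\kappa,\delta\in(0,1)$ and an integer $b\ge8/\varepsilon$, depending only on $\varepsilon$, with the following property. Let $G$ be $\delta$-free, let $W$ be invariant with $n-\dim W<N-\varepsilon n/4$, and let $\al\in W^b$ be $(\varepsilon/4)$-regular. Let $Y\in\F_2^m$ and $E$ be random variables, with $E$ independent of $\al$. Let $\bZ\in G^b$ be uniform and independent of $(\al,Y,E)$. Put $d(v)=D(Y\mid E,\al=v)$. Then
\begin{equation*}
D\big(Y+P(\bZ\cdot\al)\mid E,\bZ\big)^2\le2^{-\kappa/2}\,\Ex\big[d(\al)^2\big].
\end{equation*}
\end{proposition}

Note that $Y$ may depend on $\al$ in any way.

\subsection{Proof of Proposition~\ref{prop}}
In this subsection and in the Appendix, the ambient space is an invariant subspace $W\subseteq\F_2^n$, and codimensions are taken in $W$. A function $\phi$ on subspaces is \emph{supermodular} if $\phi(U\cap U')+\phi(U+U')\ge\phi(U)+\phi(U')$. We use the following standard facts freely.
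\begin{itemize}
\item Conditioning increases deficiency: $D(A\mid E,F)=D(A\mid E)+I(A;F\mid E)$.
\item $D(A,B\mid E)=D(A\mid E)+D(B\mid A,E)$, and an onto linear map does not increase deficiency.
\item The function $U\mapsto D(\pi_UA\mid E)$ is supermodular. This is submodularity of entropy, since $\pi_{U\cap U'}A$ is equivalent to the pair $(\pi_UA,\pi_{U'}A)$, and $\pi_{U+U'}A$ is a function of either member.
\end{itemize}
To \emph{resample $\Theta$ from $Y$} is to draw a new variable from the conditional law of $\Theta$ given $Y$, using fresh randomness.

\begin{lemma}\label{lem-max}
If $\phi$ is supermodular and $\phi(gU)=\phi(U)$ for all $g\in G$ and all $U$, then $\phi$ attains its maximum at an invariant subspace.
\end{lemma}
\begin{proof}
The sum of two maximizers is a maximizer. So the sum of all maximizers is a maximizer, and it is invariant.
\end{proof}

The next lemma is the form in which we use PFR. If three vectors sum to zero and are nearly pairwise independent, then, given the third, each of the first two is nearly uniform on a coset.

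\begin{lemma}\label{lem-pfr}
Let $T_1,T_2,T_3\in W$ be random with $T_1+T_2+T_3=0$, let $F$ be any random variable, and put $\Theta=(F,T_3)$. There are a subspace $U=U(\Theta)$ and numbers $a_1,a_2\ge0$ with
\begin{equation*}
a_1+a_2\le11\sum_{i<j}I(T_i;T_j\mid F),
\end{equation*}
such that the following holds for $T=T_1$ and for $T=T_2$.
\begin{enumerate}
\item[(a)] $H(\pi_UT\mid\Theta)=a_1$ and $D(T\mid\Theta)=\Ex\codim U-a_1+a_2$.
\item[(b)] If $F_0$ is a function of $\Theta$, and $\Theta'$ is $\Theta$ resampled from $(T,F_0)$, then
\begin{equation*}
\Ex\codim\big(U(\Theta)+U(\Theta')\big)\ge D(T\mid F_0)-2a_2.
\end{equation*}
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app-pfr}.
\end{proof}

The subspace given by Lemma~\ref{lem-pfr} need not be invariant. The following lemma trades it for one that is.

\begin{lemma}\label{lem-inv}
Let $r\ge1$ be an integer and let $G$ be $(1/r)$-free. For every subspace $U\subseteq W$ there is an invariant $\widetilde U\subseteq W$ with $\dim\widetilde U\le\dim U+2n/r$, such that every random $A\in W$ satisfies
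\begin{equation*}
H(\pi_{\widetilde U}A)\le r^2\,\Ex_{g,g'}H\big(\pi_U(g+g')A\big)+n/r,
\end{equation*}
where the average is over all pairs $g,g'\in G$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app-inv}.
\end{proof}

From these two lemmas we obtain a coarse bound for one block. It tolerates $n$ bits of extra side information.

\begin{lemma}\label{lem-coarse}
For every integer $r\ge1$ there is an integer $b\ge r$, depending only on $r$, with the following property. Let $G$ be $(1/r)$-free, let $\al\in W^b$ be $\theta$-regular with $0<\theta\le1$, and let $I(\al;E)\le n$. If $\bZ\in G^b$ is uniform and independent of $(\al,E)$, then
\begin{equation*}
D(\bZ\cdot\al\mid E,\bZ)\le\frac{289\,n}{r\theta}.
\end{equation*}
\end{lemma}
\begin{proof}
See Appendix~\ref{app-coarse}.
\end{proof}

Next, we show how to magnify a small deficiency.

\begin{definition}
A \emph{source} $\sA=(A;E)$ is a random vector $A$ together with side information $E$. We write $D(\sA)=D(A\mid E)$ and $\pi_U\sA=(\pi_UA;E)$. From independent copies $(A_i;E_i)$ of $\sA$, we form
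\begin{equation*}
\sA^+=(A_1+A_2;\,E_1,E_2),\qquad\sA^{[t]}=(A_1;\,A_1+A_2,\ldots,A_1+A_t,\,E_1,\ldots,E_t).
\end{equation*}
The \emph{overlap} of $\sA$ is $s(\sA)=D(\sA^+)$. We call $\sA$ \emph{$t$-spread} if $D(\pi_U\sA^{[t]})\le\frac14\codim U$ for every subspace $U$.
\end{definition}

The quantity $D(\sA^{[t]})$ is the information that $t$ independent observations give about a uniform vector when each is corrupted by the additive noise $\sA$. By the chain rule,
\begin{equation}\label{eq-cons}
D(\sA^+)+D(\sA^{[2]})=2D(\sA),
\end{equation}
so the overlap is the information that two observations share. The pair $\sA^+,\sA^{[2]}$ is the polar transform of $\sA$. It conserves the average deficiency. The next lemma shows that, for a spread source, it multiplies the average overlap by a constant larger than one.

\begin{lemma}\label{lem-overlap}
If $\sA$ is $2$-spread, then $s(\sA^+)+s(\sA^{[2]})\ge\big(2+\frac1{220}\big)s(\sA)$.
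\end{lemma}
\begin{proof}
See Appendix~\ref{app-overlap}.
\end{proof}

The overlap never exceeds the deficiency. If it can be increased many times, it must therefore have been small at the start. This gives the following.

\begin{lemma}\label{lem-sample}
There is an absolute constant $c_0\in(0,1)$ such that, if $t$ is a power of two and $\sA$ is $t$-spread, then $D(\sA^{[t]})\ge c_0\,t\,D(\sA)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app-sample}.
\end{proof}

For the sources that we need, the group supplies the spreadness.

\begin{definition}
Suppose $P(W)=\F_2^m$, and let $(Y;E)$ be a source on $\F_2^m$. Its \emph{lift} is the source $(A;E,g)$ on $W$, where $g\in G$ is uniform and independent of $(Y,E)$, and, given $(Y,E,g)$, the vector $A$ is uniform on $\{w\in W:Pgw=Y\}$. The lift has deficiency $D(Y\mid E)$.
\end{definition}

\begin{lemma}\label{lem-lift}
Let $\nu\ge0$, and suppose $P(W')=\F_2^m$ for every invariant $W'\subseteq W$ with $\codim W'\le\nu$. If $\sA$ is a lift and $t$ is a power of two, then $D(\sA^{[t]})\ge\min\{c_0\,t\,D(\sA),\ \nu/4\}$.
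\end{lemma}
\begin{proof}
See Appendix~\ref{app-lift}.
\end{proof}

We can now prove Proposition~\ref{prop}. Put $\theta=\varepsilon/4$ and $\kappa=\min\{c_0,\varepsilon/16\}$. Choose an integer $r\ge8/\varepsilon$ with $289/(r\theta)\le\kappa/8$. Let $\delta=1/r$, and take $b$ from Lemma~\ref{lem-coarse}. Since $n-\dim W<N-\varepsilon n/4$, the definition of $N$ shows that Lemma~\ref{lem-lift} applies with $\nu=\varepsilon n/4$.

Write $d^*=D(Y+P(\bZ\cdot\al)\mid E,\bZ)$ and $\sigma^2=\Ex[d(\al)^2]$. Conditioning on $\al$ gives
\begin{equation}\label{eq-triv}
d^*\le\Ex\,d(\al)\le\sigma.
\end{equation}
We may therefore assume $\sigma>0$. As $\sigma\le m\le n$, there is a power of two $t\ge1$ with $n/2<t\sigma\le n$.

Let $\sA_v$ be the lift of the source $(Y;E)$ conditioned on $\al=v$. Given $\al$, and independently of $\bZ$, draw $t$ independent copies $(A_i;E_i,g_i)$ of $\sA_{\al}$. Put $Y_i=Pg_iA_i$, and
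\begin{equation*}
B=\bZ\cdot\al,\qquad F=(E_i,g_i)_{i\le t},\qquad\Delta=(A_1+A_i)_{2\le i\le t}.
\end{equation*}
Given $(\al,Y_i,E_i,g_i,\bZ)$, the vector $A_i+B$ is uniform among the solutions $w\in W$ of
\begin{equation*}
Pg_iw=Y_i+P\big((g_i\bZ)\cdot\al\big).
\end{equation*}
The key $g_i\bZ=(g_iZ_1,\ldots,g_iZ_b)$ is uniform and independent of $(\al,Y_i,E_i,g_i)$. Hence $D(A_i+B\mid E_i,g_i,\bZ)=d^*$ for each $i$. The vector $B$ cancels in the sums $(A_1+B)+(A_i+B)$, so the chain rule gives
\begin{align}
t\,d^*&\le D(A_1+B,\ldots,A_t+B\mid F,\bZ)\nonumber\\
&=D(\Delta\mid F,\bZ)+D(A_1+B\mid\Delta,F,\bZ)\nonumber\\
&\le D(\Delta\mid F,\al)+D(B\mid A_1,\ldots,A_t,F,\bZ).\label{eq-split}
\end{align}

For the first term, the copies are independent given $\al$. Thus Lemma~\ref{lem-lift} gives
\begin{equation*}
D(\Delta\mid F,\al=v)=t\,d(v)-D(\sA_v^{[t]})\le t\,d(v)-\min\{c_0t\,d(v),\ \varepsilon n/16\}.
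\end{equation*}
For the second term, $F$ is independent of $\al$, so
\begin{equation*}
I(\al;A_1,\ldots,A_t,F)\le D(A_1,\ldots,A_t\mid F,\al)=t\,\Ex\,d(\al)\le n.
\end{equation*}
By Lemma~\ref{lem-coarse}, the second term is at most $\kappa n/8$.

Divide \eqref{eq-split} by $t\sigma$ and put $y=d(\al)/\sigma$, so that $\Ex y^2=1$ and $\Ex y\le1$. Using $\min\{y,1\}\ge y-y^2/4$, we obtain
\begin{equation*}
\frac{d^*}{\sigma}\le\Ex\big[y-\kappa\min\{y,1\}\big]+\frac\kappa4\le(1-\kappa)\,\Ex y+\frac\kappa4\,\Ex y^2+\frac\kappa4\le1-\frac\kappa2.
\end{equation*}
Since $(1-\kappa/2)^2\le2^{-\kappa/2}$, Proposition~\ref{prop} follows.

\subsection{Proof of Theorem~\ref{thm-group}}\label{sec-ind}
For (i), let $W$ attain the minimum in the definition of $N$, and let $h$ be a nonzero linear functional on $\F_2^m$ that vanishes on $P(W)$. The adversary stores $\pi_W\al$, which takes $kN$ bits. Each $hPZ_j$ vanishes on $W$, so in Phase~II he can compute $h(\bX)$ and hence $h(\bM)$. He has advantage $1$ on any two messages with $h(\bM^0)\ne h(\bM^1)$.

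For (ii), take $\kappa,\delta,b$ from Proposition~\ref{prop}, and put
\begin{equation*}
\theta=\frac\varepsilon4,\qquad\omega=\frac{\kappa}{2bn},\qquad\Lambda=2^{-\omega b(N-3\varepsilon n/4)}.
\end{equation*}
For a nonempty set $\mathcal S\subseteq(\F_2^n)^k$, let $\mu(\mathcal S)=2^{-kn}|\mathcal S|$. Let $d(\mathcal S)$ be the value of $D(\bX\mid\bZ)$ when $\al$ is uniform on $\mathcal S$. We claim that for all $k\ge0$,
\begin{equation}\label{eq-ind}
d(\mathcal S)^2\le m^2\Lambda^{j}\mu(\mathcal S)^{-\omega},\qquad j=\lfloor k/b\rfloor.
\end{equation}
This is trivial for $j=0$. Let $j\ge1$, and assume the claim for $k-b$ rows. Let $\al'$ be the first $b$ rows, and let $\mathcal S_v=\{w:(v,w)\in\mathcal S\}$.

We split the support of $\al'$ into pieces $\mathcal C_1,\mathcal C_2,\ldots$ as follows. Let $\rho_i>0$ be the probability of the part that remains before step $i$, and condition on this part. Call an invariant subspace $W$ \emph{heavy} if some coset of $W^b$ has conditional probability at least $2^{-\theta b(n-\dim W)}$. The whole space is heavy. Let $W_i$ be a heavy subspace that is minimal under inclusion, and let $\mathcal C_i$ be the remaining part of such a coset. With $n_i=n-\dim W_i$ and $p_i=\Pr(\al'\in\mathcal C_i)$, we have
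\begin{equation}\label{eq-piece}
p_i\ge\rho_i2^{-\theta bn_i},\qquad|\mathcal C_i|\le2^{b(n-n_i)}.
\end{equation}
No proper invariant subspace of $W_i$ is heavy. So, conditioned on $\mathcal C_i$, a fixed translate of $\al'$ is $\theta$-regular in $W_i^b$. Such a translation changes $\bX$ by a function of $\bZ$ and does not affect deficiencies.

Let $d_i=D(\bX\mid\bZ,\al'\in\mathcal C_i)$ and $\sigma_i^2=\Ex[d(\mathcal S_{\al'})^2\mid\al'\in\mathcal C_i]$. We have $\mu(\mathcal S_v)=2^{bn}\Pr(\al'=v)\,\mu(\mathcal S)$. The induction hypothesis, Jensen's inequality and \eqref{eq-piece} give
\begin{equation}\label{eq-sigma}
\frac{\sigma_i^2}{m^2\Lambda^{j-1}\mu(\mathcal S)^{-\omega}}\le\Big(\frac{|\mathcal C_i|}{2^{bn}p_i}\Big)^{\omega}\le2^{-\omega b(1-\theta)n_i}\rho_i^{-\omega}.
\end{equation}
There are two cases.
\begin{itemize}
\item If $n_i<N-\varepsilon n/4$, apply Proposition~\ref{prop}, where $Y$ is the pad of the last $k-b$ rows and $E$ is their key. It gives $d_i^2\le2^{-\kappa/2}\sigma_i^2=2^{-\omega bn}\sigma_i^2$.
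\item Otherwise, $(1-\theta)n_i\ge N-\varepsilon n/2$, and $d_i\le\sigma_i$ as in \eqref{eq-triv}.
\end{itemize}
Since $N\le n$, in both cases \eqref{eq-sigma} yields
\begin{equation*}
d_i^2\le m^2\Lambda^{j-1}\mu(\mathcal S)^{-\omega}\,2^{-\omega b(N-\varepsilon n/2)}\rho_i^{-\omega}.
\end{equation*}
Conditioning on the piece gives $d(\mathcal S)^2\le(\sum_ip_id_i)^2\le\sum_ip_id_i^2$. Also $p_i=\rho_i-\rho_{i+1}$, $\omega\le1/2$ and $b\ge8/\varepsilon$, so
\begin{equation*}
\sum_ip_i\rho_i^{-\omega}\le\int_0^1x^{-\omega}\,dx=\frac1{1-\omega}\le4^{\omega}\le2^{\omega b\varepsilon n/4}.
\end{equation*}
This proves \eqref{eq-ind}.

Given $\ze$, the string $\al$ is uniform on $\mathcal S=A_1^{-1}(\ze)$. There are at most $2^\beta$ such sets, so $\Ex\,\mu(\mathcal S)^{-1}\le2^\beta$ and $\Ex\,\mu(\mathcal S)^{-\omega}\le2^{\omega\beta}$. Since $jb>k-b$ and $\beta\le k(N-\varepsilon n)$,
\begin{equation*}
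D(\bX\mid\ze,\bZ)^2\le m^2\Lambda^j2^{\omega\beta}\le m^2\,2^{\omega(bn-k\varepsilon n/4)}.
\end{equation*}
This gives \eqref{eq-main} with $c=\kappa\varepsilon/(16b)$. A variable of min-entropy at least $kn-\beta$ is a mixture of uniform distributions on sets with $\mu(\mathcal S)=2^{-\beta}$, so the same bound holds for it.

Finally, Pinsker's inequality shows that $(\bX,\ze,\bZ)$ is within statistical distance $\sqrt m\,2^{-ck/2}$ of a triple in which the pad is uniform and independent of $(\ze,\bZ)$. For such a pad the advantage is zero. Hence the true advantage is at most $2\sqrt m\,2^{-ck/2}$.

\subsection{Proof of Theorem~\ref{thm-maurer}}\label{sec-final}
The cipher \eqref{eq-pad} is the $(G,P)$ cipher in which $G$ is the group of cyclic shifts and $P$ keeps the first $m$ coordinates. The invariant subspaces are the cyclic codes, and their codimensions are the degrees of the divisors of $x^n-1$. In a cyclic code of dimension $d$, any $d$ consecutive coordinates form an information set \cite[Ch.~7]{MS}. So $P(W)\ne\F_2^m$ exactly when $\dim W<m$, and $N(G,P)=N(n,m)$.

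The shift by $z$ has a fixed space of dimension $\gcd(z,n)$. Each divisor $d$ of $n$ equals $\gcd(z,n)$ for at most $n/d$ values of $z$. The average dimension is therefore at most the number of divisors of $n$, which is at most $2\sqrt n$. Thus $G$ is $\delta$-free for $n\ge n_0=4/\delta^2$, and Theorem~\ref{thm-group} applies.

\section{Conclusions}\label{sec-concl}
We located the storage threshold of Maurer's cipher for every message length, up to an arbitrarily small constant fraction of the random string and for large row length. Storing the syndromes of a cyclic code is an asymptotically optimal attack, so the factorization of $x^n-1$ governs the security of long messages. The same holds, with invariant subspaces in place of cyclic codes, for every linear group with sufficiently small fixed spaces on average.

We have not determined the best exponent in \eqref{eq-main} or the behavior within $o(kn)$ bits of the threshold, and we have treated only classical storage. For applications, the main task is to obtain constants of practical size for long messages.

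\section{Appendix}
\subsection{Proof of Lemma~\ref{lem-pfr}}\label{app-pfr}
The Ruzsa distance is $d[A;B]=H(A'+B')-\frac12H(A)-\frac12H(B)$, where $A',B'$ are independent copies of $A,B$. Let $\mathcal U_U$ be uniform on the subspace $U$. We use two published results about random vectors $A,B$ in a finite binary vector space.
\begin{itemize}
\item \emph{PFR} \cite[Theorem~1.8]{GGMT}: some subspace $U$ satisfies $d[A;\mathcal U_U]+d[B;\mathcal U_U]\le11\,d[A;B]$.
\item \emph{The entropic Balog--Szemer\'edi--Gowers lemma} (\cite{Tao}, in the form of \cite[Lemma~A.2]{GGMT}): if $A,B$ are jointly distributed and $C=A+B$, then
\begin{equation*}
\sum_w\Pr(C=w)\,d[(A\mid C=w);(B\mid C=w)]\le3I(A;B)+2H(C)-H(A)-H(B).
\end{equation*}
\end{itemize}
Any two of $A,B,C$ determine the third, so the last right-hand side equals $I(A;B)+I(A;C)+I(B;C)$.

Apply the second result to $T_1,T_2$ for each value of $F$. Then apply PFR for each value of $\Theta$, which defines $U(\Theta)$. For any $T$ and $U$, we have $H(T+\mathcal U_U)=H(\pi_UT)+\dim U$, and so
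\begin{equation*}
2\,d[T;\mathcal U_U]=H(\pi_UT)+\big(\dim U-H(T\mid\pi_UT)\big).
\end{equation*}
Put $a_1=H(\pi_UT\mid\Theta)$ and $a_2=\Ex\dim U-H(T\mid\pi_UT,\Theta)$. Given $\Theta$, the vectors $T_1$ and $T_2$ are translates of each other, so these numbers are the same for both. Averaging over $\Theta$ gives the bound on $a_1+a_2$, and (a) is the chain rule.

For (b), write $U'=U(\Theta')$. The variables $\Theta,\Theta'$ both determine $F_0$ and are independent given $(T,F_0)$. Hence $I(T;\Theta,\Theta'\mid F_0)\le2I(T;\Theta\mid F_0)$, that is,
\begin{equation*}
D(T\mid\Theta,\Theta')\le2D(T\mid\Theta)-D(T\mid F_0)=2\,\Ex\codim U-2a_1+2a_2-D(T\mid F_0).
\end{equation*}
On the other hand,
\begin{equation*}
D(T\mid\Theta,\Theta')\ge D(\pi_{U\cap U'}T\mid\Theta,\Theta')\ge\Ex\codim(U\cap U')-2a_1.
\end{equation*}
Now (b) follows from $\codim(U+U')=\codim U+\codim U'-\codim(U\cap U')$.

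\subsection{Proof of Lemma~\ref{lem-inv}}\label{app-inv}
For independent uniform $g,g'\in G$, let $K=\{w\in W:(g+g')w\in U\}$. Then $\pi_KA$ is equivalent to $\pi_U(g+g')A$, and the law of $K$ is $G$-invariant. Since $\ker(g+g')=\ker(g^{-1}g'-1)$, we have $\Ex\dim K\le\dim U+n/r$. The function
\begin{equation*}
\phi(V)=\Ex\dim(V\cap K)-(1-1/r)\dim V
\end{equation*}
is supermodular and $G$-invariant. Let $\widetilde U$ be an invariant maximizer, as in Lemma~\ref{lem-max}. From $\phi(\widetilde U)\ge\phi(0)=0$, we get $\dim\widetilde U\le\Ex\dim K+n/r\le\dim U+2n/r$.

For $V\supseteq\widetilde U$, the inequality $\phi(V)\le\phi(\widetilde U)$ reads
\begin{equation*}
\Ex\dim\frac{(V\cap K)+\widetilde U}{\widetilde U}\le\Big(1-\frac1r\Big)\dim\frac V{\widetilde U}.
\end{equation*}
Take $q=r^2$ independent copies $K_1,\ldots,K_q$ of $K$. Put $V_0=W$ and $V_i=(V_{i-1}\cap K_i)+\widetilde U$. Then $\Ex\dim(V_q/\widetilde U)\le e^{-r}n\le n/r$. Also $V_q\supseteq K_1\cap\cdots\cap K_q$, so for each choice of the $K_i$,
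\begin{equation*}
H(\pi_{\widetilde U}A)\le H(\pi_{V_q}A)+\dim(V_q/\widetilde U)\le\sum_{i=1}^qH(\pi_{K_i}A)+\dim(V_q/\widetilde U).
\end{equation*}
Averaging over the $K_i$ proves the lemma.

\subsection{Proof of Lemma~\ref{lem-coarse}}\label{app-coarse}
Put $R=r^3$, $L=4^R$, $Q=LR$, $b=rL(Q+2)$ and $\xi=n/R$.

\emph{Step 1: making partial sums nearly independent.} Independently of everything else, choose a uniform ordered partition $\Pi=(\Pi_1,\ldots,\Pi_L)$ of the $b$ rows into cells of equal size, and independent uniform keys $\bZ^1,\ldots,\bZ^Q$. For a key $z$, let $Y_l(z)=\sum_{j\in\Pi_l}z_j\al^{(j)}$. Let $F_q$ consist of $E$, $\Pi$, the keys $\bZ^1,\ldots,\bZ^q$, and the values $Y_l(\bZ^i)$ for $l\le L$ and $i\le q$. The numbers $h_q=H(Y_1(\bZ)\mid F_q,\bZ)$ lie in $[0,n]$, so $h_q-h_{q+1}\le n/Q$ for some $0\le q<Q$. Fix this $q$, and write $F=F_q$ and $Y_l=Y_l(\bZ)$.

Let $\bZ^*$ agree with $\bZ$ on $\Pi_1$ and with $\bZ^{q+1}$ elsewhere. It is uniform and independent of $(\al,F)$, and $Y_1(\bZ^*)=Y_1(\bZ)$. The pair $(F_{q+1},\bZ)$ determines $F$, $\bZ^*$ and $Y_2(\bZ^*),\ldots,Y_L(\bZ^*)$. Therefore $h_{q+1}\le H(Y_1\mid Y_2,\ldots,Y_L,F,\bZ)$, and
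\begin{equation*}
I(Y_1;Y_2,\ldots,Y_L\mid F,\bZ)\le n/Q.
\end{equation*}
The law of $\Pi$ is unchanged when the cells are relabeled, so the same holds for every cell. By the chain rule, for every $J\subseteq\{1,\ldots,L\}$,
\begin{equation}\label{eq-indep}
I\big((Y_l)_{l\in J};(Y_l)_{l\notin J}\mid F,\bZ\big)\le Ln/Q=\xi.
\end{equation}

\emph{Step 2: finding a subspace.} Let $u_i$ be the entropy, given $(F,\bZ)$, of a sum of $2^i$ distinct $Y_l$. By symmetry, it does not matter which ones are chosen. Since $u_0,\ldots,u_R\in[0,n]$, some $i<R$ has $u_{i+1}\le u_i+\xi$. Merge the cells into $L/2^i\ge2^R$ equal \emph{parts}, with sums $S_1,S_2,\ldots$, so that $\bZ\cdot\al=\sum_pS_p$. For $p\ge2$, \eqref{eq-indep} and the choice of $i$ give
\begin{equation}\label{eq-doubling}
H(S_1\mid S_p,F,\bZ)\ge u_i-\xi,\qquad H(S_1+S_p\mid F,\bZ)\le u_i+\xi.
\end{equation}
Given $(F,\bZ)$, the mutual information between $S_1$ and $S_2$ is thus at most $\xi$, and that between either of them and $S_1+S_2$ is at most $2\xi$. Apply Lemma~\ref{lem-pfr} to $S_1,S_2,S_1+S_2$, with $\Theta_0=(F,\bZ,S_1+S_2)$. It gives $U(\Theta_0)$ with $a_1+a_2\le55\xi$. By \eqref{eq-indep} and Lemma~\ref{lem-pfr}(a),
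\begin{align}
D(\bZ\cdot\al\mid E,\bZ)&\le D(S_1\mid S_2,S_3,\ldots,F,\bZ)\nonumber\\
&\le D(S_1\mid F,\bZ)+\xi\le\Ex\codim U(\Theta_0)+56\xi.\label{eq-goal}
\end{align}

\emph{Step 3: the other parts lie near the same subspace.} Let $\bZ'$ be the restriction of $\bZ$ to the first part. Let $\Theta$ be $\Theta_0$ resampled from $(S_1,F,\bZ')$, and put $U=U(\Theta)$. Then $\Theta$ determines $(F,\bZ')$. Given $\Theta$, the entries of the original key $\bZ$ outside the first part are still uniform and independent of $\al$. For $p\ge2$,
\begin{equation*}
I(S_1;\Theta\mid S_p,F,\bZ)\le I(S_1;\Theta\mid F,\bZ')=I(S_1;S_1+S_2\mid F,\bZ)\le2\xi.
\end{equation*}
With \eqref{eq-doubling}, this gives $H(S_1\mid S_p,\Theta,\bZ)\ge u_i-3\xi$. Any random vectors $S,S'$ satisfy
\begin{align*}
H(S+S')&=H(\pi_U(S+S'))+H(S+S'\mid\pi_U(S+S'))\\
&\ge\big(H(\pi_US')-H(\pi_US)\big)+\big(H(S\mid S')-H(\pi_US)\big).
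\end{align*}
Apply this to $S=S_1$ and $S'=S_p$, given $(\Theta,\bZ)$. Using \eqref{eq-doubling} and $H(\pi_US_1\mid\Theta)=a_1$, we get
\begin{equation}\label{eq-other}
H(\pi_US_p\mid\Theta,\bZ)\le4\xi+2a_1\le114\xi\qquad(p\ge2).
\end{equation}

\emph{Step 4: using regularity.} Fix a value $\vartheta$ of $\Theta$, and a row $j$ in a part $p\ge2$. Take two uniform keys that agree except for independent entries $g,g'$ at $j$. Their values of $S_p$ add up to $(g+g')\al^{(j)}$. Hence
\begin{equation*}
\Ex_{g,g'}H\big(\pi_U(g+g')\al^{(j)}\mid\Theta=\vartheta\big)\le2H(\pi_US_p\mid\bZ,\Theta=\vartheta).
\end{equation*}
Let $\widetilde U$ be the subspace that Lemma~\ref{lem-inv} assigns to $U$. Apply that lemma to each such row, sum over the rows, and average over $\vartheta$. The parts have equal sizes, and the first has at most $b2^{-R}\le b/r$ rows. So \eqref{eq-other} gives
\begin{equation}\label{eq-low}
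H(\pi_{\widetilde U}\al\mid\Theta)\le\frac{bn}r+b\Big(228r^2\xi+\frac nr\Big)=\frac{230\,bn}r.
\end{equation}

For each $\vartheta$, consider the relative entropy of the law of $\al$ given $\Theta=\vartheta$ with respect to the law of $\al$. Applying $\pi_{\widetilde U}$ does not increase it. By regularity, it is therefore at least $\theta b\codim\widetilde U-H(\pi_{\widetilde U}\al\mid\Theta=\vartheta)$. Averaging and using \eqref{eq-low},
\begin{equation*}
\theta b\,\Ex\codim\widetilde U\le I(\al;\Theta)+230\,bn/r.
\end{equation*}
The tuple $(S_1,F,\bZ')$ consists of $E$, of $qL+1$ vectors in $W$, and of data independent of $(\al,E)$. Thus $I(\al;\Theta)\le(QL+2)n\le bn/r$. It follows that
\begin{equation*}
\Ex\codim U\le\Ex\codim\widetilde U+\frac{2n}r\le\frac{233\,n}{r\theta}.
\end{equation*}
Since $\Theta$ and $\Theta_0$ have the same law and $\xi\le n/r$, substitution in \eqref{eq-goal} completes the proof.

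\subsection{Proof of Lemma~\ref{lem-overlap}}\label{app-overlap}
We start from the fibring identity and the triple of sums used in the proof of PFR \cite{GGMT}. Take four independent copies $(A_i;E_i)$ of $\sA$, and put
\begin{equation*}
T_1=A_1+A_2,\quad T_2=A_1+A_3,\quad T_3=A_2+A_3,\quad F=\Big(\sum_{i=1}^4A_i,\,E_1,\ldots,E_4\Big).
\end{equation*}
By symmetry, $u=D(T_i\mid F)$ does not depend on $i$, and $\iota=I(T_i;T_j\mid F)$ does not depend on the pair $i\ne j$. Write $s=s(\sA)$. Applying \eqref{eq-cons} to $\sA^+$ gives $u=2s-s(\sA^+)\le2s$. Also, $s(\sA^{[2]})=D(T_2\mid T_1,F)=u+\iota$. Therefore
\begin{equation*}
s(\sA^+)+s(\sA^{[2]})=2s+\iota,
\end{equation*}
and it remains to prove that $\iota\ge s/220$.

Lemma~\ref{lem-pfr} gives $\Theta=(F,T_3)$ and $U=U(\Theta)$, with $a_1+a_2\le33\iota$ and
\begin{equation}\label{eq-codim}
\Ex\codim U=u+\iota+a_1-a_2\le2s+34\iota.
\end{equation}
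The subspace $U$ may depend on all four copies. To use spreadness, we replace it by one that depends only on the first two. Let $\Theta'$ be $\Theta$ resampled from $(T_1,E_1,E_2)$, and let $\Theta''$ be $\Theta$ resampled from $(T_2,F)$. Put $U'=U(\Theta')$ and $U''=U(\Theta'')$. By Lemma~\ref{lem-pfr}(b),
\begin{equation*}
\Ex\codim(U+U')\ge s-2a_2,\qquad\Ex\codim(U+U'')\ge u-2a_2.
\end{equation*}
Both $U+U'$ and $U+U''$ contain $U$, and their sum contains $U'+U''$. Hence
\begin{equation*}
\Ex\codim(U'+U'')\ge(s-2a_2)+(u-2a_2)-\Ex\codim U=s-\iota-a_1-3a_2.
\end{equation*}
Since $H(\pi_{U''}T_2\mid\Theta'')=a_1$, it follows that
\begin{equation*}
D(\pi_{U'}T_2\mid\Theta',\Theta'')\ge D(\pi_{U'+U''}T_2\mid\Theta',\Theta'')\ge s-\iota-2a_1-3a_2\ge s-100\iota.
\end{equation*}
The variable $\Theta''$ determines $F$, and
\begin{equation*}
I(T_2;\Theta''\mid\Theta',F)\le I(T_2,\Theta';\Theta''\mid F)=I(T_2;\Theta''\mid F)=\iota.
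\end{equation*}
Consequently,
\begin{equation}\label{eq-lower}
D(\pi_{U'}T_2\mid\Theta',F)\ge s-101\iota.
\end{equation}

Now condition also on $(A_1,A_2)$, which can only increase the left-hand side. Then $T_2$ is a known translate of $A_3$, and $F$ is equivalent to $(A_3+A_4,E_1,\ldots,E_4)$. The tuple $(A_1,A_2,E_1,E_2,\Theta')$ is independent of $(A_3,A_4,E_3,E_4)$. So the resulting deficiency is the average over $U'$ of $D(\pi_{U'}\sA^{[2]})$. As $\sA$ is $2$-spread, this is at most $\frac14\Ex\codim U'$. By \eqref{eq-codim} and \eqref{eq-lower}, $s-101\iota\le(2s+34\iota)/4$, and thus $s\le219\iota$.

\subsection{Proof of Lemma~\ref{lem-sample}}\label{app-sample}
We use three observations. First, the sources $(\sA^{[t]})^{[t']}$ and $\sA^{[tt']}$ have the same vector and equivalent side information. Second, a $t$-spread source is $t'$-spread for all $t'\le t$. Third, if $\sA$ is $t$-spread, so is $\sA^+$. Indeed, revealing the second summand in each of the $t$ copies of $\sA^+$ shows that $D(\pi_U(\sA^+)^{[t]})\le D(\pi_U\sA^{[t]})$.

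Let $\lambda=440/441$. We claim that every $2^\ell$-spread source satisfies
\begin{equation}\label{eq-small}
s(\sA)\le\lambda^\ell D(\sA).
\end{equation}
For $\ell=0$, this follows by conditioning on $A_2$. For $\ell\ge1$, both $\sA^+$ and $\sA^{[2]}$ are $2^{\ell-1}$-spread. Lemma~\ref{lem-overlap}, induction and \eqref{eq-cons} give
\begin{equation*}
s(\sA)\le\frac\lambda2\big(s(\sA^+)+s(\sA^{[2]})\big)\le\frac{\lambda^\ell}2\big(D(\sA^+)+D(\sA^{[2]})\big)=\lambda^\ell D(\sA).
\end{equation*}

Now let $t=2^\ell$ and $0\le i<\ell$. The source $\sA^{[2^i]}$ is $2^{\ell-i}$-spread, so \eqref{eq-cons} and \eqref{eq-small} give
\begin{equation*}
D(\sA^{[2^{i+1}]})\ge(2-\lambda^{\ell-i})\,D(\sA^{[2^i]}).
\end{equation*}
Combining these inequalities proves the lemma with $c_0=\prod_{j\ge1}(1-\lambda^j/2)>0$.

\subsection{Proof of Lemma~\ref{lem-lift}}\label{app-lift}
Let $\sA=(A;E,g)$ be the lift of $(Y;E)$. We may assume $D(\sA^{[t]})\le\nu/4$. For $h\in G$, the triple $(hA,E,gh^{-1})$ has the same law as $(A,E,g)$. Hence the supermodular function
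\begin{equation*}
\phi(U)=D(\pi_U\sA^{[t]})-\tfrac14\codim U
\end{equation*}
is $G$-invariant. Let $W'$ be an invariant maximizer. Since $\phi(W')\ge\phi(W)=0$, we have $\codim W'\le4D(\sA^{[t]})\le\nu$. So $Pg(W')=\F_2^m$ for all $g$, which means that $W'+(W\cap\ker Pg)=W$. Given $(Y,E,g)$, the vector $A$ is uniform on a coset of $W\cap\ker Pg$. It follows that $D(\pi_{W'}\sA)=0$.

Fix a linear projection $\tau$ of $W$ onto $W'$, and define the source $\sB=(\tau A;\,\pi_{W'}A,E,g)$ on $W'$. For $U\subseteq W'$, the pair $(\pi_U\tau A,\pi_{W'}A)$ is equivalent to $\pi_UA$. Taking $U=0$ gives $D(\sB)=D(\sA)-D(\pi_{W'}\sA)=D(\sA)$. The side information of $\sB^{[t]}$ is equivalent to that of $\sA^{[t]}$ together with $\pi_{W'}A_1$. So, for all $U\subseteq W'$,
\begin{equation*}
D(\pi_U\sB^{[t]})=D(\pi_U\sA^{[t]})-D(\pi_{W'}\sA^{[t]})\le\tfrac14(\dim W'-\dim U),
\end{equation*}
where the inequality is $\phi(U)\le\phi(W')$. Thus $\sB$ is $t$-spread as a source on $W'$. The identity with $U=0$ and Lemma~\ref{lem-sample} give $D(\sA^{[t]})\ge D(\sB^{[t]})\ge c_0\,t\,D(\sA)$.

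\end{document}
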